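# Functional linear prediction when no curve is complete: optimal rates and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** A real response is to be predicted from a curve observed on a random part of its domain. We determine how well this can be done when the training curves are fragments too, so that neither the covariance nor the slope need be identifiable. Suppose that the eigenvalues decay as $k^{-a}$, that the best predictors have regularity $s$, and that there are $n$ fragments and about $N$ responses. For every law of observation sets made of intervals with length bounded below, we construct a predictor with excess risk of order $N^{-s/(s+1)}+n^{-s(a+1)/(2a+1)}$, up to logarithms. A matching lower bound holds for sliding windows and $0<s\le1$. Fragments therefore give the same exponent as complete training curves exactly when $s\ge a/(a+1)$. Below this threshold there is a polynomial loss, even if each window covers 99% of the domain, and curves with a missing response improve the rate.

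**Key words:** Functional linear model; Functional fragments; Missing responses; Minimax rate; Reconstruction operator.

## 1 Introduction

The functional linear model

$$Y=\theta_0+\langle\theta,X\rangle+\varepsilon \tag{1.1}$$

relates a real response to a centered random element $X$ of $L^2[0,1]$ with covariance operator $\Gamma$. The error $\varepsilon$ is centered and independent of $X$. Prediction from complete curves is well understood (Cai and Hall, 2006; Crambes et al., 2009).

Crambes, Daayeb, Gannoun and Henchiri (2023) study (1.1) when each curve $X_i$ is seen only on a set $O_i$ and some responses are missing. They complete the curves by the method of Kneip and Liebl (2020), impute the responses, and apply principal component regression. They ask how accurately a new response can be predicted, and what is gained by keeping the incomplete observations.

Their application shows where the difficulty lies. None of its 241 electricity price curves is complete, whereas the reconstruction rates of Kneip and Liebl are developed for samples that contain complete curves. The simplest design with no complete curve is the *sliding window*

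$$O=[A,A+\omega],\qquad A\text{ uniform on }[0,1-\omega]. \tag{1.2}$$

The covariance at distances greater than $\omega$ is then not identifiable, so the curves cannot in general be reconstructed. Moreover, almost surely no training window contains the window of the new curve. The regression that we need has no complete case at all.

Most work on fragments restores identifiability through structure on the covariance (Descary and Panaretos, 2019; Delaigle et al., 2021; Lin et al., 2021; Waghmare and Panaretos, 2022). Wang et al. (2021) estimate the slope from partially observed curves through principal components. Two other papers are closest to our question. Kraus and Stefanucci (2019) prove consistency of linear classifiers without complete curves, on a fixed domain where every pair of points is jointly observed in a fraction of the sample bounded away from zero. Risebrow and Berrett (2026) obtain minimax rates for estimating a coefficient vector with missing covariates, and show that unlabelled data can help. Their covariance matrices have eigenvalues bounded away from zero. To our knowledge, no optimal prediction rate is known for (1.2).

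We obtain that rate here. Let $k^{-a}$ bound the eigenvalues of $\Gamma$, let $s$ be the regularity defined in (H.4) below, and put

$$s_*=\frac a{a+1}.$$

With $n$ fragments and about $N$ responses, the minimax excess risk under (1.2) is, up to logarithms,

$$N^{-s/(1+s)}+n^{-s/(1+s_*)},\qquad 0<s\le1. \tag{1.3}$$

Complete training data give $n^{-s/(1+s)}$. The upper bound in (1.3) holds for every unknown law of the observation set, provided its components have length at least $\omega$. It requires no complete curves, no joint coverage of pairs of points, no eigenvalue spacing and no smoothness of the covariance.

Section 2 builds a substitute for the reconstructed curve. Section 3 adds the responses and gives the upper and lower bounds. The proofs are in the supplementary material that follows the references.

## 2 Partially observed covariate

### 2.1 Curve reconstruction and the prediction target

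For a fixed set $O$, let $f_O-\theta_0$ be the orthogonal projection of $\langle\theta,X\rangle$ on the closure of $\{\langle g,X\rangle:g\in L^2(O)\}$. Equivalently, $f_O=\theta_0+\langle\theta,\mathcal L(X^O)\rangle$, where

$$\mathcal L(X^O)=\sum_k\xi_k^O\widetilde\phi_k^O$$

is the optimal reconstruction of Kneip and Liebl. Here $\xi_k^O$ are the principal component scores of $X^O$, with variances $\lambda_k^O$, and $\widetilde\phi_k^O(t)=\mathbb E(X(t)\xi_k^O)/\lambda_k^O$.

For an independent new observation, the excess risk of a predictor $\widehat Y$ is

$$\mathcal R(\widehat Y)=\mathbb E(Y-\widehat Y)^2-\mathbb E(Y-f_O)^2 .$$

The expectation includes the training sample and the new window. When $X$ is Gaussian, $f_O=\mathbb E(Y\mid O,X^O)$ and $\mathcal R(\widehat Y)=\mathbb E(\widehat Y-f_O)^2$. The target cannot be replaced by $\theta_0+\langle\theta,X\rangle$ in general, because $X-\mathcal L(X^O)$ does not shrink with the sample size.

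We write $\|g\|_A^2=\langle g,Ag\rangle$, and $A+\tau$ for $A+\tau I$. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|_F$, and $A^+$ is the pseudoinverse. Constants $c,C,C_0$ depend only on the parameters $a,s,L,\omega$ of Section 2.4, with $C_0$ sufficiently large.

Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. Fix a tuning parameter $D\ge1$ and put $\tau_*=D^{-a}$.

### 2.2 Scores that can be computed from a fragment

Ordinary principal component scores require the whole curve. We use scores that become available one at a time as the window grows.

**Lemma 2.1** *Let $A\ge0$ be trace class and $\tau>0$. Let $(E_t)$ be increasing closed subspaces, indexed either by a finite set or by a compact interval with strongly continuous projections. There are orthonormal vectors $\psi_j\in E_{t_j}$, with $t_1\le\dots\le t_m$ and*

$$m\le\log_2\det(I+A/\tau),$$

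*such that for every $t$ and $g\in E_t$, some $g'\in\operatorname{span}\{\psi_j:t_j\le t\}$ satisfies $\|g-g'\|_{A+\tau}^2\le2\tau\|g\|^2$.*

The construction is greedy. It adapts arguments used for reduced bases (DeVore et al., 2013) and online principal components (Karnin and Liberty, 2015).

Cut $[0,1]$ into $\lceil1/\omega\rceil$ equal cells. Each cell gives two *chains* of increasing segments, one starting from each end. There are $J=2\lceil1/\omega\rceil$ chains. The *reach* of $O$ in chain $b$ is the length of the longest segment of that chain contained in $O$, or zero if there is none. If the components of $O$ have length at least $\omega$, then $O$ is the union of these $J$ longest segments, up to a null set.

For each $b$, select the $k_0=\lceil C_0D\rceil$ curves of the first part with the largest reach, breaking ties by index. Let $R_b$ be the smallest reach among them. Let $\widehat\Gamma_b$ be their uncentered empirical covariance on the segment of length $R_b$. Apply Lemma 2.1 to $\widehat\Gamma_b$, $\tau_*$ and the $L^2$ spaces of the segments, stopping after at most $k_0$ vectors. This gives functions $\psi_{bj}$ and lengths $t_{bj}$.

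The scores $\langle\psi_{bj},X\rangle$ form a vector $Z\in\mathbb R^d$ with $J$ blocks and $d\le CD$. Denote its covariance matrix, given the first part, by $\Sigma$. The *pattern* $P$ of a window is the set of coordinates $(b,j)$ for which $t_{bj}$ is at most its reach in chain $b$. Thus $Z_P$ is observed, and $P$ is an initial segment of each block. A window is *regular* if its reach is at most $R_b$ for every $b$.

We write $\Sigma_P$ for the $P\times P$ submatrix. Vectors and matrices indexed by $P$ are padded with zeros when needed.

### 2.3 Estimation of the reconstruction

The ridge reconstruction of $Z$ is $\Sigma(\Sigma_P+\tau)^{-1}Z_P$. Its left factor $\Sigma$ may be unidentifiable. However, this factor is the same for every curve, so it can be absorbed into the regression coefficient. It is enough to estimate $(\Sigma_P+\tau)^{-1}$, by a matrix that we call $T_P$.

We halve the ridge parameter repeatedly, and stop separately for each pattern. Put $\tau_q=4JL\,2^{-q}$ for $0\le q\le q_*$, where $q_*$ is the last index with $\tau_q\ge\tau_*$. Put $K=\lceil C_0\log n\rceil$. Divide the second part into $(q_*+1)(K+1)$ folds of the largest possible common size $k$.

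Initially every pattern is *active*, with $T_P=0$ and weight $W_P=I_P/\tau_0$. Stage $q$ uses $K+1$ new folds. In each fold, let $W_i$ be the current weight of the pattern of curve $i$, and let $\widehat\Sigma$ be the matrix of least norm minimizing

$$\sum_{i=1}^k\big\|W_i^{1/2}(Z_iZ_i^\top-S)W_i^{1/2}\big\|_F^2 \tag{2.1}$$

over all $d\times d$ matrices $S$. It is symmetric and uses only observed scores. Define

$$\mathcal I(S)=\sum_{i=1}^k\|W_i^{1/2}SW_i^{1/2}\|_F^2,\qquad [F]^2=\sup_S\{2\langle F,S\rangle-\mathcal I(S)\},$$

$$v_P(u)=\sum_{j=1}^d\big[W_P^{1/2}e_ju^\top\big]^2,$$

where $e_j$ are the coordinate vectors. An active pattern *passes* if, in each of the $K+1$ folds,

$$\|W_P^{1/2}SW_P^{1/2}\|_F^2\le\mathcal I(S)\ \text{ for all }S,\qquad v_P(u)\le\frac{u^\top W_P^{-1}u}{64L}\ \text{ for all }u\in\mathbb R^P. \tag{2.2}$$

These conditions involve only the weights and the windows.

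Number the estimates $\widehat\Sigma^{(0)},\dots,\widehat\Sigma^{(K)}$, and let "clip" truncate eigenvalues to $[-16,16]$. For a pattern that passes, compute

$$A_P=\frac1K\sum_{l=1}^K\operatorname{clip}\Big(W_P^{1/2}\big(\widehat\Sigma_P^{(l)}+\tau_q/2\big)W_P^{1/2}\Big).$$

If $A_P$ is positive definite, update, in this order,

$$T_P\leftarrow T_P+W_P\big\{I_P-(\widehat\Sigma_P^{(0)}+\tau_q)T_P\big\},\qquad W_P\leftarrow W_P^{1/2}A_P^{-1}W_P^{1/2}. \tag{2.3}$$

In all other cases the pattern is *frozen* for the remaining stages: $T_P$ keeps its value and $W_P$ becomes zero.

After stage $q_*$, a fragment with pattern $P$ is represented by

$$U=(1,\;T_P^\top Z_P)\in\mathbb R^{1+d}$$

if its window is regular, and by $U=(1,0)$ otherwise.

Criterion (2.1) is generalized least squares for covariances (Browne, 1974). Halving a ridge parameter to maintain a preconditioner is used in spectral sparsification (Kapralov et al., 2014). Eigenvalue truncation follows Minsker (2018).

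### 2.4 Assumptions

Fix $a>1$, $0<s\le a$, $L\ge2$ and $0<\omega<1$. The observations are independent and identically distributed.

**(H.1)** The set $O$ is independent of $(X,\varepsilon)$ and is a finite union of closed intervals, each of length at least $\omega$.

**(H.2)** The quantities $|\theta_0|$, $\|\theta\|$ and $\mathbb E\varepsilon^2$ are at most $L$. For every finite-rank operator $A$,
$$\operatorname{Var}\langle X,AX\rangle\le L\|\Gamma^{1/2}A\Gamma^{1/2}\|_{HS}^2 .$$

**(H.3)** The eigenvalues of $\Gamma$ satisfy $\lambda_k\le Lk^{-a}$.

**(H.4)** For almost every $O$ and all $\tau>0$,
$$\inf_{g\in L^2(O)}\Big\{\mathbb E\big(f_O-\theta_0-\langle g,X\rangle\big)^2+\tau\|g\|^2\Big\}\le L\tau^{s/a}.$$

The variance condition in (H.2) holds for Gaussian processes, and for independent scores with bounded kurtosis. Assumption (H.4) is the usual approximation condition for ridge regression (Steinwart et al., 2009). It allows $f_O$ to contain boundary values and derivatives of the fragment.

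### 2.5 Asymptotic results

We first describe the values of $s$ that occur.

**Proposition 2.2**

*(i) If $\lambda_k^O=O(k^{-a})$ and $\sup_{k,t}|\widetilde\phi_k^O(t)|=O(1)$, uniformly in $O$, then (H.4) holds with $s=a-1$ and some $L$.*

*(ii) Let $X$ be Brownian motion integrated $p-1$ times, $p\ge1$. Under (H.1), assumptions (H.3) and (H.4) hold with $a=2p$, $s=1$ and some $L$.*

*(iii) Assume (H.3). Suppose that, for some $s>1$, the inequality in (H.4) holds for every $O=[0,t]$, $\omega\le t\le1$, with a constant $L_t$ that may depend on $t$. If $t\mapsto\operatorname{Var}f_{[0,t]}$ is continuous on $[\omega,1]$, it is constant.*

Part (i) covers the conditions of Kneip and Liebl (2020) and Crambes et al. (2023), taken with uniform constants. Part (iii) shows that $s\le1$ is the relevant range when information grows continuously with the window. It also shows that their conditions with $a>2$ exclude integrated Brownian motion, which (H.4) allows.

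The next theorem says that one coefficient vector, applied to $U$, approximates the best predictors of all the windows on average.

**Theorem 2.3** *Under (H.1)–(H.4), for $n\ge C$ and $1\le D\le n/\log^6n$,*

$$\mathbb E\inf_{\gamma\in\mathbb R^{1+d}}\mathbb E'\big(f_O-\gamma^\top U\big)^2\le C\Big(D^{-s}+D^{1+(s_*-s)_+}\,\frac{\log^6n}n\Big),$$

*where $\mathbb E'$ averages over a new fragment and its window.*

The proof explains the threshold. At ridge level $\tau$, treating $m$ directions separately multiplies the variance by about $m+m^{-a}/\tau$. The best $m$ gives $\tau^{-1/(a+1)}$. The part of the predictor that appears at this level has variance at most $C\tau^{s/a}$. The product stays bounded as $\tau\to0$ when $s\ge s_*$.

## 3 Partially observed covariate and missing data on the response

### 3.1 Estimation and prediction

Let $\delta=1$ if $Y$ is recorded and $\delta=0$ otherwise.

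**(H.5)** We have $\mathbb P(\delta=1\mid X,O,\varepsilon)=p(O,X^O)$, with $\rho\le p\le L\rho$ and $N:=n\rho\ge1$. Either $p$ is constant, or $\mathbb E(Y\mid O,X^O)=f_O$.

The last alternative holds for Gaussian $X$. The function $p$ is unknown, and $\rho$ may tend to zero.

With sums over the third part, put $G=\sum_i\delta_iU_iU_i^\top$. For a new fragment represented by $U$, we use the predictor of Forster and Warmuth (2002):

$$h=U^\top(G+UU^\top)^+U,\qquad \widehat Y=(1-h)\,U^\top(G+UU^\top)^+\sum_i\delta_iU_iY_i. \tag{3.1}$$

### 3.2 Asymptotic results

**Theorem 3.1** *Assume (H.1)–(H.5), and take*
$$D=\min\Big\{N^{1/(1+s)},\ (n/\log^6n)^{1/(1+\max(s,s_*))}\Big\}.$$
*For $n\ge C$, uniformly over the law of $O$,*

$$\mathcal R(\widehat Y)\le C\Big\{N^{-s/(1+s)}+\Big(\frac{\log^6n}n\Big)^{s/(1+\max(s,s_*))}\Big\}.$$

Since $N\le n$, this is (1.3) up to logarithms. Neither term of (1.3) can be improved.

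**Theorem 3.2** *Let $0<s\le1$ and let $O$ follow (1.2), with any $0<\omega<1$. Suppose that responses are recorded with probability $\rho$, independently of everything else, and that $N=n\rho\ge1$. Take suprema over Gaussian models satisfying (H.2)–(H.4).*

*(i) Every predictor satisfies $\sup\mathcal R\ge c\{N^{-s/(1+s)}+n^{-s/(1+s_*)}\}$.*

*(ii) Every predictor that discards the curves with a missing response satisfies $\sup\mathcal R\ge cN^{-s/(1+\max(s,s_*))}$.*

*(iii) If instead all $n$ training curves and responses are complete, while the new curve is still observed on (1.2), the minimax risk is of order $n^{-s/(1+s)}$.*

**Corollary 3.3** *In the setting of Theorem 3.2, the minimax rates are those of Table 1, up to logarithms.*

Table 1: Minimax excess risk for prediction from a sliding window.

| Training data | $s_*\le s\le1$ | $s<s_*$ |
|---|---|---|
| Complete curves and responses | $n^{-s/(1+s)}$ | $n^{-s/(1+s)}$ |
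| Fragments, $N\asymp n$ | $n^{-s/(1+s)}$ | $n^{-s/(1+s_*)}$ |
| Fragments, general $N$ | $N^{-s/(1+s)}$ | $N^{-s/(1+s)}+n^{-s/(1+s_*)}$ |
| Only the fragments with a response | $N^{-s/(1+s)}$ | $N^{-s/(1+s_*)}$ |

Curves without a response can thus improve the exponent exactly when $s<s_*$. In that case, about $N^{(1+s_*)/(1+s)}$ fragments remove the whole loss.

**Corollary 3.4** *Assume (H.1)–(H.3), (H.5), $N\asymp n$ and the conditions of Proposition 2.2(i). Up to logarithms, $\mathcal R(\widehat Y)$ is at most of order $n^{-(a-1)/a}$ if $a\ge(1+\sqrt5)/2$, and $n^{-(a^2-1)/(2a+1)}$ otherwise.*

The best exponent stated by Crambes et al. (2023) is $(a-1)/(4(a+2))$. At $a=2$ it equals $1/16$, against $1/2$ here. Their bound also accounts for discretization, whereas we observe each curve throughout its window.

**Remark 1** The lower bounds concern the class defined by (H.4). We do not claim optimality in the smaller class of Proposition 2.2(i). The tuning uses $a,s,L,\omega$ and $\rho$, and we do not know whether the logarithms are necessary.

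## Supplementary material: Proofs

Put $r=s/a\le1$. By (H.3), every compression $A$ of $\Gamma$ to a subspace satisfies

$$\operatorname{tr}\{A(A+\tau)^{-1}\}\le\log\det(I+A/\tau)\le\int_0^\infty\log(1+Lx^{-a}/\tau)\,dx=C\tau^{-1/a}. \tag{S.1}$$

By (H.2), $\mathbb E\langle g,X\rangle^4\le(L+1)(\mathbb E\langle g,X\rangle^2)^2$ for every $g$.

### Proof of Lemma 2.1

Suppose that $g_1,\dots,g_m$ have been chosen. The squared $\|\cdot\|_{A+\tau}$-distance from $g$ to their span is $\tau\|g\|^2+\langle g,A_mg\rangle$. The operator $A_m$ is compact, since $A-A_m$ has finite rank, and it decreases with $m$.

Let $t_{m+1}$ be the least $t$ for which some unit vector $g\in E_t$ has $\langle g,A_mg\rangle\ge\tau$, and let $g_{m+1}$ be such a vector. Stop if there is no such $t$. The minimum is attained because the compression of $A_m$ to $E_t$ is compact and norm-continuous in $t$.

For the inner product defined by $A+\tau$, the Gram determinant of $g_1,\dots,g_m$ is at least $(2\tau)^m$. By Hadamard's inequality and the min-max principle, it is at most $\prod_{j\le m}(\tau+\lambda_j(A))$. Hence $2^m\le\det(I+A/\tau)$, and the procedure stops. The approximation property follows from the minimality of the $t_j$. Orthonormalizing the $g_j$ in order gives the $\psi_j$. ∎

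### Proof of Proposition 2.2

(i) The numbers $b_k=\langle\theta,\widetilde\phi_k^O\rangle$ are bounded. The infimum in (H.4) equals

$$\sum_kb_k^2\frac{\tau\lambda_k^O}{\tau+\lambda_k^O}\le C\sum_k\min(\tau,k^{-a})\le C\tau^{1-1/a}.$$

(ii) The eigenvalues are the squared singular values of $p$-fold integration, so they are $O(k^{-2p})$. On a gap, the conditional mean of $X$ is the Hermite interpolant of its derivatives of order less than $p$ at the endpoints, with zero data at $0$. After the last endpoint it is the Taylor polynomial. Thus $f_O-\theta_0$ is $\int_O\theta X$ plus a combination, with bounded coefficients, of the $X^{(j)}(e)$ for $j<p$ and at most $2/\omega$ endpoints $e$.

Estimate $X^{(j)}(e)$ with a one-sided kernel of width $h\le\omega$ that is exact on polynomials of degree less than $p$. The mean squared error is $O(h^{2p-1-2j})=O(h)$, and the kernel has squared norm $O(h^{1-2p})$. Take $h=\tau^{1/(2p)}$, or $g=0$ if this exceeds $\omega$.

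(iii) Apply Lemma 2.1 to $\Gamma$ and $E_t=L^2[0,t]$. Let $\Psi(t)=\operatorname{Var}f_{[0,t]}$, and let $\Psi_\tau(t)$ be the variance of the projection of $\langle\theta,X\rangle$ on the scores with $t_j\le t$. Then $\Psi_\tau$ takes at most $1+C\tau^{-1/a}$ values, and

$$0\le\Psi(t)-\Psi_\tau(t)\le4L_t\tau^{s/a}.$$

Letting $\tau\to0$ shows that $\{\Psi(t):L_t\le m\}$ has measure zero for each $m$. The range of $\Psi$ is therefore a null set. If $\Psi$ is continuous, its range is one point. ∎

### Proof of Theorem 2.3

Under the restriction on $D$, we have $q_*\le C\log n$ and $k\ge cn/\log^2n$.

**Step 1: the scores.** Condition on the windows of the first part. The selected curves are independent copies of $X$. Let $\Gamma_b$ be the covariance on the segment of length $R_b$. We claim that, with probability at least $1-Ce^{-D}$, for all $b$,

$$\Gamma_b+\tau_*\le2(\widehat\Gamma_b+\tau_*),\qquad\log_2\det(I+\widehat\Gamma_b/\tau_*)\le C_0D. \tag{S.2}$$

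For the first inequality we use truncation, in the manner of Koltchinskii and Mendelson (2015). Put $x=(\Gamma_b+\tau_*)^{-1/2}X$ on the segment, so that $\mathbb E\|x\|^2\le CD$. Put $\varphi(y)=\min(y^2,L+1)$. Since $y^2-\varphi(y)\le y^4/(4L+4)$, every unit $g$ satisfies

$$\mathbb E\langle g,x\rangle^2\le\mathbb E\varphi(\langle g,x\rangle)+1/4.$$

By symmetrization and contraction,

$$\sup_{\|g\|=1}\Big\{\mathbb E\varphi(\langle g,x\rangle)-\frac1{k_0}\sum_i\varphi(\langle g,x_i\rangle)\Big\}$$

has mean at most $C\sqrt{D/k_0}$. By the bounded differences inequality, it is at most $1/4$ with probability at least $1-e^{-D}$. This gives $\Gamma_b\le\widehat\Gamma_b+(\Gamma_b+\tau_*)/2$, as required.

For the second inequality, the Cauchy–Binet formula shows that the expected Gram determinant of $j$ independent curves is $j!$ times the $j$th elementary symmetric function of the eigenvalues. Expanding in principal minors gives

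$$\mathbb E\det(I+\widehat\Gamma_b/\tau_*)\le\det(I+\Gamma_b/\tau_*).$$

Markov's inequality and (S.1) complete the proof of (S.2).

On this event the greedy procedure is not interrupted. Let $O$ be regular, with pattern $P$. Write $g\in L^2(O)$ as $\sum_bg_b$, with disjoint supports in the $J$ segments of $O$. Lemma 2.1 gives $g_b'$ with $\|g_b-g_b'\|^2_{\Gamma+\tau_*}\le4\tau_*\|g_b\|^2$. In particular $\|g_b'\|\le3\|g_b\|$. The coefficients $u\in\mathbb R^P$ of the $g_b'$ therefore satisfy

$$|u|^2\le9\|g\|^2,\qquad\mathbb E(\langle g,X\rangle-u^\top Z)^2\le4J\tau_*\|g\|^2.$$

Define $\Phi_\tau(u)=\mathbb E(f_O-\theta_0-u^\top Z)^2+\tau|u|^2$. By (H.4),

$$\min_{u\in\mathbb R^P}\Phi_\tau(u)\le C\tau^r\qquad(\tau\ge\tau_*). \tag{S.3}$$

By exchangeability of the reaches, a new window is irregular with probability at most $Jk_0/(n'+1)\le CD/n$.

**Step 2: the weights.** Each diagonal block of $\Sigma$ is a compression of $\Gamma$, so $\|\Sigma\|\le JL$. Call the weights entering stage $q$ *valid* if, for every active pattern,

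$$\tfrac34W_P^{-1}\le\Sigma_P+\tau_q\le\tfrac54W_P^{-1}. \tag{S.4}$$

They are valid at stage $0$. Suppose that they are valid at stage $q$, and condition on the past and on the windows of a fold.

If $[F]<\infty$, then $F=\sum_iW_iHW_i$ for some $H$, and $[F]^2=\mathcal I(H)$. The normal equations of (2.1) give

$$\langle F,\widehat\Sigma\rangle=\sum_iZ_i^\top W_iHW_iZ_i.$$

This has mean $\langle F,\Sigma\rangle$. By (H.2) and (S.4), its variance is at most $L(5/4)^2[F]^2$. Hence, for a pattern that passes,

$$\mathbb E\widehat\Sigma_P=\Sigma_P,\qquad\mathbb E|W_P^{1/2}(\widehat\Sigma-\Sigma)u|^2\le2Lv_P(u)\quad(u\in\mathbb R^P). \tag{S.5}$$

The matrix $A_*=W_P^{1/2}(\Sigma_P+\tau_q/2)W_P^{1/2}$ has spectrum in $[3/8,5/4]$. By (S.5) and (2.2), each matrix being clipped in $A_P$ has mean $A_*$ and expected square at most $(25/16+1/32)I\le2I$. Since $|y-\operatorname{clip}(y)|\le y^2/64$, we get $\|\mathbb EA_P-A_*\|\le1/32$.

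We use the matrix Hoeffding inequality (Tropp, 2012). An average of $K$ independent centered symmetric $d\times d$ matrices of norm at most $R$ has norm above $x$ with probability at most $2d\exp(-Kx^2/(8R^2))$. There are at most $(d+1)^J$ patterns. So, outside an event of probability $n^{-2}$, every pattern that passes has $\|A_P-A_*\|\le1/16$. Then $A_P\ge5I/16$ and

$$\|A_P^{-1/2}A_*A_P^{-1/2}-I\|\le1/5,$$

so the next weights are valid.

Let $\mathcal E$ be the event that (S.2) holds and that these bounds hold at every stage. Then $\mathbb P(\mathcal E^c)\le C(e^{-D}+1/n)$. On $\mathcal E$, a pattern is frozen only if it fails (2.2).

**Step 3: information shared between windows.** This is the central estimate. Condition on the past at stage $q$, with valid weights. Let $P_1,\dots,P_k$ be the patterns in one fold, and let $P_0$ be that of a new window, with weight $W_0$.

**Lemma S.1** *For each $\tau\in[\tau_q,\tau_0]$ there is a function $\eta_\tau\ge0$ of $P_0,\dots,P_k$ with*

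$$\mathbb E\eta_\tau\le C\tau^{-1/(a+1)}\,\frac{d\log n}k \tag{S.6}$$

*such that the following hold when $P_0$ is active.*

*(a) If $\eta_{\tau_q}\le c$, both conditions (2.2) hold in this fold.*

*(b) If the first condition holds, then $v_{P_0}(u)\le C\eta_\tau\|u\|^2_{\Sigma+\tau}$ for all $u\in\mathbb R^{P_0}$.*

*Proof.* Put $\mu=\tau_0^{1/(a+1)}\tau^{a/(a+1)}\ge\tau$. Apply Lemma 2.1, with parameter $\mu$, to each diagonal block of $\Sigma$ and its initial coordinate subspaces. This gives a space $V\subset\mathbb R^d$ of dimension at most $C\mu^{-1/a}$. For every pattern $P$ and $u\in\mathbb R^P$, some $u'\in V\cap\mathbb R^P$ satisfies $\|u-u'\|_{\Sigma+\mu}^2\le2J\mu|u|^2$.

Let $y\perp V$ and take $u=y_P$. Then

$$|y_P|^2=y_P^\top(u-u')\le\|y_P\|_{(\Sigma_P+\mu)^{-1}}\sqrt{2J\mu}\,|y_P|.$$

By (S.4), for every active $P$,

$$y^\top W_Py\ge c|y_P|^2/\mu. \tag{S.7}$$

Include the new window in the design by setting

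$$\mathcal I_+(S)=\mathcal I(S)+\|W_0^{1/2}SW_0^{1/2}\|_F^2,\qquad M_j=\sum_{0\le i\le k:\ j\in P_i}W_i,$$

and define $[\cdot]_+$ from $\mathcal I_+$. Let $\mathcal N$ be the space of matrices that vanish on $V$. For $S\in\mathcal N$, applying (S.7) to the rows of each $W_i^{1/2}S$ gives

$$\mathcal I_+(S)\ge\frac c\mu\sum_j(Se_j)^\top M_j(Se_j). \tag{S.8}$$

Work modulo the kernel of $\mathcal I_+$, and let $(S_m)$ be an $\mathcal I_+$-orthonormal basis of the orthogonal complement of $\mathcal N$. It has at most $d\dim V$ elements. Define

$$h_i=\sum_m\|W_i^{1/2}S_mW_i^{1/2}\|_F^2,\qquad\ell_i=\max_{j\in P_i}\operatorname{tr}(M_j^+W_i),\qquad\eta_\tau=h_0+\frac\mu\tau\ell_0 .$$

The $h_i$ do not depend on the choice of basis, and $\sum_{i=0}^kh_i\le d\dim V$.

To bound the $\ell_i$, fix a block. Order the $k+1$ patterns by decreasing number of coordinates in that block, and let $H_i$ be the sum of the weights up to and including position $i$. Patterns are initial segments of the block, so $M_j\ge H_i$ for each coordinate $j$ of the block in $P_i$. Thus $\operatorname{tr}(M_j^+W_i)\le\operatorname{tr}(H_i^+W_i)$.

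By (S.4), active weights satisfy $wI_P\le W_P\le Cn^aI_P$ for a constant $w>0$. The nonzero eigenvalues of $H_i$ are therefore at least $w$, and $H_i^+\le2(H_i+w)^{-1}$. Concavity of the log determinant gives a telescoping bound, as in Lai and Wei (1982):

$$\sum_i\operatorname{tr}(H_i^+W_i)\le2\sum_i\log\frac{\det(H_i+w)}{\det(H_i-W_i+w)}\le Cd\log n.$$

Summing over the blocks gives $\sum_i\ell_i\le Cd\log n$. The pairs $(h_i,\ell_i)$, in their original order, are exchangeable. Both $\mu^{-1/a}$ and $\mu/\tau$ are at most $C\tau^{-1/(a+1)}$. This proves (S.6).

Now let $F=W_0^{1/2}H$, where the rows of $H$ are supported on $P_0$. The functional $\langle F,\cdot\rangle$ vanishes on the kernel of $\mathcal I_+$. Split its squared dual norm between $\mathcal N$ and its complement, and use (S.8) on $\mathcal N$:

$$[F]_+^2\le\sum_m\langle F,S_m\rangle^2+C\mu\sum_{j\in P_0}(He_j)^\top W_0^{1/2}M_j^+W_0^{1/2}(He_j). \tag{S.9}$$

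Take $H=e_lu^\top$ and sum over $l$. This gives

$$\sum_l[W_0^{1/2}e_lu^\top]_+^2\le h_0\,u^\top W_0^{-1}u+C\mu\ell_0|u|^2\le C\eta_\tau\|u\|^2_{\Sigma+\tau}.$$

The first condition in (2.2) says that $\mathcal I_+\le2\mathcal I$, which implies $[F]^2\le2[F]_+^2$. This proves (b).

Finally take $\tau=\tau_q$ and $H=AW_0^{1/2}$. Since $\|W_0\|\le5/(4\tau_q)$, (S.9) gives $[W_0^{1/2}AW_0^{1/2}]_+^2\le C\eta_{\tau_q}\|A\|_F^2$ for every $A$. By duality,

$$\|W_0^{1/2}SW_0^{1/2}\|_F^2\le C\eta_{\tau_q}\mathcal I_+(S).$$

If $\eta_{\tau_q}$ is small, the first condition in (2.2) follows. The second then follows from (b) and (S.4). ∎

**Step 4: the recursion.** Condition on the first part, on all windows including the new one, and on the curves in the folds numbered $1,\dots,K$. These determine $\mathcal E$, all weights, and the number $\widehat q$ of updates received by the new pattern $P$. The curves in the folds numbered $0$ remain independent copies of $X$.

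Suppose that $\mathcal E$ holds and that the new window is regular. Put

$$\sigma=\operatorname{Cov}(Z,Y),\qquad u_q=(\Sigma_P+\tau_q)^{-1}\sigma_P,\qquad u_{-1}=0,\qquad\|\cdot\|_q=\|\cdot\|_{\Sigma+\tau_q}.$$

On $\mathbb R^P$ we have $\Phi_{\tau_q}(u)=\Phi_{\tau_q}(u_q)+\|u-u_q\|_q^2$. Taking $u=u_{q-1}$ and using (S.3), or $\operatorname{Var}f_O\le C$ when $q=0$, gives

$$\|u_q-u_{q-1}\|_q^2\le C\tau_q^r. \tag{S.10}$$

Let $x_q=T_P\sigma_P$ after $q$ updates. For $q<\widehat q$, write $W$ for the weight and $v^{(q)}$ for the form $v_P$ of fold $0$ at stage $q$. By (2.3),

$$x_{q+1}-u_q=\{I-W(\Sigma_P+\tau_q)\}(x_q-u_q)-W(\widehat\Sigma_P^{(0)}-\Sigma_P)x_q .$$

The first operator has norm at most $1/4$ for $\|\cdot\|_{W^{-1}}$. The second term is centered given $x_q$. By (S.5) and (2.2), its expected squared norm is at most

$$2Lv^{(q)}(x_q)\le\tfrac1{16}\|x_q-u_q\|_{W^{-1}}^2+4Lv^{(q)}(u_q).$$

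Changing norms by (S.4), we obtain

$$\mathbb E\|x_{q+1}-u_q\|_q^2\le\tfrac5{24}\mathbb E\|x_q-u_q\|_q^2+5Lv^{(q)}(u_q).$$

Put $\Delta_q=\mathbb E\|x_q-u_{q-1}\|_{q-1}^2$, with $\Delta_0=0$. The inequality $(x+y)^2\le\frac65x^2+6y^2$ and (S.10) give

$$\Delta_{q+1}\le\tfrac14\Delta_q+C\tau_q^r+Cv^{(q)}(u_q).$$

Since $r\le1$, iteration and (S.3) yield

$$\mathbb E(f_O-\theta_0-x_{\widehat q}^\top Z)^2\le C\tau_{\widehat q}^r+C\sum_{q<\widehat q}v^{(q)}(u_q), \tag{S.11}$$

where $\tau_{q_*+1}=\tau_{q_*}/2$. The bound is immediate when $\widehat q=0$.

**Step 5: averaging.** On $\mathcal E$ take $\gamma=(\theta_0,\sigma)$, which does not depend on the window. For regular windows, $\gamma^\top U=\theta_0+x_{\widehat q}^\top Z$. Off $\mathcal E$ take $\gamma=(\theta_0,0)$. Irregular windows and $\mathcal E^c$ contribute at most $C(e^{-D}+D/n)$.

To average (S.11), note that $\mathcal E$ implies validity at stage $q$, an event determined before that stage. Lemma S.1 therefore applies. Part (a), Markov's inequality and a union bound over the folds give

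$$\mathbb P(\mathcal E,\ \widehat q=q)\le C\tau_q^{-1/(a+1)}\,\frac{D\log^4n}n\qquad(q\le q_*).$$

Part (b) and (S.10) give, for $q<\widehat q$,

$$v^{(q)}(u_q)\le(q+1)\sum_{p\le q}v^{(q)}(u_p-u_{p-1})\le C\log n\sum_{p\le q}\eta_{\tau_p}\tau_p^r .$$

For all $p\le q_*$, we have $\tau_p^{r-1/(a+1)}\le CD^{(s_*-s)_+}$. Also $\tau_{q_*+1}^r\le D^{-s}$. Use (S.6) and sum over $p\le q\le q_*$. The contribution of (S.11) is at most

$$CD^{-s}+CD^{1+(s_*-s)_+}\log^6n/n.$$

This proves the theorem. ∎

### Proof of Theorem 3.1

Condition on the first two parts. We follow the argument of Forster and Warmuth (2002). Add the new observation, with its indicator $\delta$, to the third part, and fit least squares on the observations with a response. When $\delta=1$, let $e$ be the residual of the new observation. Formula (3.1) gives

$$Y-\widehat Y=\{1-(1-h)^2\}Y+(1-h)e.$$

By Cauchy–Schwarz, $(Y-\widehat Y)^2\le2hY^2+e^2$. Exchangeability gives

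$$\mathbb E\delta e^2\le\inf_\gamma\mathbb E\delta(Y-\gamma^\top U)^2,\qquad\mathbb E\delta h\le\frac{d+1}{n'+1}.$$

We next show that $\mathbb EhY^2\le C\mathbb Eh$. Condition also on the third part and on $O$. For $\kappa>0$ put $Q=U^\top(G+\kappa)^{-1}U$, so that $Q/(1+Q)\uparrow h$ as $\kappa\downarrow0$. The variable $Q$ is a sum of squared affine functionals of $X$. Hence (H.2) and the independence of $\varepsilon$ give $\mathbb EQ^2\le C(\mathbb EQ)^2$ and $\mathbb EY^2Q\le C\mathbb EQ$. It follows that

$$\mathbb E\frac{Y^2Q}{1+Q}\le C\min(1,\mathbb EQ),\qquad\mathbb E\frac Q{1+Q}\ge\frac{(\mathbb EQ)^2}{\mathbb EQ+\mathbb EQ^2}\ge c\min(1,\mathbb EQ).$$

This proves the claim. Since $\rho\le p\le L\rho$, it gives $\mathbb E\delta hY^2\le CD/n$.

Under either alternative of (H.5),

$$\mathbb E\delta(Y-\gamma^\top U)^2-\mathbb E\delta(Y-f_O)^2\le L\rho\,\mathbb E'(f_O-\gamma^\top U)^2.$$

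Also, $\mathbb E\delta\{(Y-\widehat Y)^2-(Y-f_O)^2\}$ is at least $\rho$ times the conditional excess risk. Divide by $\rho$ and apply Theorem 2.3:

$$\mathcal R(\widehat Y)\le C\Big(D^{-s}+\frac DN+D^{1+(s_*-s)_+}\frac{\log^6n}n\Big).$$

For the stated $D$, each term is at most $D^{-s}$. ∎

### Proof of Theorem 3.2

In this proof $D$ is a large integer, $t=D^{-s/2}\le1/10$ and $\alpha=a/2$. We encode finitely many Gaussian variables in a curve, in such a way that (H.4) holds even when a window cuts through one of the encodings.

**Step 1: writing a variable on an interval.** Given a variable $\zeta$ and an independent Brownian motion $B$, put

$$M(x)=x\zeta+B(x),\qquad M^{(\alpha)}(y)=\int_0^y\frac{(y-x)^{\alpha-1}}{\Gamma(\alpha)}\,dM(x),\qquad 0\le x,y\le1,$$

where $\Gamma(\alpha)$ is the gamma function. To *write $\zeta$ on an interval $I$* is to transport $M^{(\alpha)}$ by an affine isometry from $L^2[0,1]$ to $L^2(I)$, in either direction. The Riemann–Liouville integration operator $\mathcal J^\alpha$ has singular values $O(j^{-\alpha})$ (Vu Kim Tuan and Gorenflo, 1994). The Brownian part of $M^{(\alpha)}$ therefore has eigenvalues $O(j^{-a})$.

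Fix a smooth $\chi:[0,\infty)\to[0,1]$ that is zero near $0$ and one on $[1,\infty)$. Put $\psi=\mathcal J^{\lceil\alpha\rceil-\alpha}\chi^{(\lceil\alpha\rceil)}$, so that $\mathcal J^\alpha\psi=\chi$. Integration by parts gives $\psi(y)=O(y^{-\alpha})$, and hence $\psi\in L^2(0,\infty)$.

For $u\in[0,1]$ and $h>0$, let $g(y)=h^{-\alpha}\psi((u-y)/h)$ on $[0,u]$ and $g=0$ elsewhere. Fubini's theorem gives

$$\langle g,M^{(\alpha)}\rangle=\int_0^u\chi\Big(\frac{u-x}h\Big)dM(x),\qquad\|g\|^2\le Ch^{1-a}. \tag{S.12}$$

Letting $h\to0$ shows that observing $M^{(\alpha)}$ on $[0,u]$ is equivalent to observing $M$ there.

**Step 2: a family of models.** Put $z=\min(\omega,1-\omega)/3$ and

$$I_1=[0,z],\qquad I_2=[\omega,\omega+z],\qquad I_3=[1-z,1].$$

A window that meets $I_1$ sees a final segment of $I_1$, an initial segment of $I_2$, and nothing of $I_3$. Any window meets $I_3$ in an initial segment, possibly empty.

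Let $(V,\zeta)$ be centered Gaussian, with $\operatorname{Var}V=1$ and at most $3D$ variables $\zeta_j$. Using independent Brownian motions, define $X$ as follows.

- Write $V$ on $I_3$ from left to right, and call its process $M_0$.
- Write the $\zeta_j$, with processes $M_j$, on disjoint subintervals of $I_1\cup I_2$, and multiply these pieces by $D^{-a/2}$. Write from right to left in $I_1$ and from left to right in $I_2$.
- Set $X=0$ elsewhere.

The variables written in $I_2$ will be jointly independent of $V$.

Take $\theta$ constant on $I_3$ and zero elsewhere. Then $\langle\theta,X\rangle=\int M_0\,d\kappa$ for a fixed finite measure $\kappa$. Choose the constant so that $\int x\,d\kappa(x)=1$. With $\theta_0=0$ and standard normal $\varepsilon$,

$$Y=V+\int B_0\,d\kappa+\varepsilon .$$

A window meeting $I_1$ sees each $M_j$ on an interval $[0,u_j]$, and at most two of the $u_j$ lie in $(0,1)$. Brownian bridges are independent of their endpoints, so

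$$f_O=f_u:=\mathbb E\{V\mid(M_j(u_j))_j\}=\sum_j\beta_j(u)M_j(u_j).$$

Let $\Xi=\operatorname{Cov}\zeta$ and $\Psi(u)=\operatorname{Var}f_u$. The normal equations are solved by $\beta(u)=(I+\Xi\operatorname{diag}u)^{-1}\operatorname{Cov}(\zeta,V)$. This formula gives

$$\beta_j=\operatorname{Cov}(V-f_u,\zeta_j),\qquad\frac{\partial\Psi}{\partial u_j}=\beta_j^2,\qquad\Psi(u)\ge\sum_ju_j\beta_j^2. \tag{S.13}$$

**Lemma S.2** *Suppose that $\lambda_j(\Xi)\le C(D/j)^a$. Suppose also that, for every window meeting $I_1$, we have $\Psi(u)\le Ct^2$ and $\max_j|\beta_j(u')|\le Ct$ whenever $0\le u'\le u$. Then (H.2)–(H.4) hold after $X$, $\theta$ and $\varepsilon$ are multiplied by positive constants independent of $D$.*

*Proof.* Split $X$ into its part on $I_3$, the drift parts of the other pieces, and their Brownian parts. The $j$th eigenvalues of these three terms are at most $Cj^{-a}$, $CD^{-a}\lambda_j(\Xi)$ and $CD^{-a}\lceil j/(3D)\rceil^{-a}$. Weyl's inequality gives $\lambda_j(\Gamma)\le Cj^{-a}$.

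Consider a window that misses $I_1$ and sees $M_0$ on $[0,u]$. For $x>u$, the conditional mean of $M_0(x)$ is $M_0(u)(1+x)/(1+u)$. Thus $f_O$ is a mixture, of bounded total mass, of the $M_0(x)$ with $x\le u$. By (S.12), the infimum in (H.4) is at most $C(h+\tau h^{1-a})$ for $h\le1$. It is also bounded by a constant. It is therefore at most $C\min(1,\tau^{1/a})\le C\tau^{s/a}$.

Now consider a window meeting $I_1$, and put $h=D\tau^{1/a}$. If $h>1/2$, the choice $g=0$ gives $Ct^2$. Suppose that $h\le1/2$. If $u_j<2h$, put $u_j'=0$ and $M_j'=0$. Otherwise let $\varphi_j=\chi((u_j-\cdot)/h)$ on $[0,u_j]$, and put

$$u_j'=\frac{(\int\varphi_j)^2}{\int\varphi_j^2}\in[u_j-h,u_j],\qquad M_j'=\frac{\int\varphi_j}{\int\varphi_j^2}\int\varphi_j\,dM_j .$$

The ratio in $M_j'$ is at most $2$. The vector $(V,(M_j')_j)$ has the law of $(V,(M_j(u_j'))_j)$. Hence $f'=\sum_j\beta_j(u')M_j'$ is the conditional mean of $V$ given the $M_j'$.

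On the segment from $u'$ to $u$, we have $\sum_{j:u_j>0}\beta_j^2\le Ct^2$. Indeed, the coordinates with $u_j=1$ stay above $1/2$ and contribute at most $2\Psi(u)$ by (S.13), and there are at most two others. Therefore

$$\mathbb E(f_u-f')^2=\Psi(u)-\Psi(u')\le Cht^2.$$

By (S.12), $f'=\langle g,X\rangle$ for some $g\in L^2(O)$ with $\tau\|g\|^2\le C\tau D^ah^{1-a}t^2=Cht^2$. In both cases the infimum in (H.4) is at most

$$Ct^2\min(1,h)\le Ct^2h^s=C\tau^{s/a}.$$

Finally, replace $(X,\theta,\varepsilon)$ by $(cX,c\theta,c^2\varepsilon)$ with $c$ small. The variance condition in (H.2) holds with constant $2$ by Gaussianity. ∎

The rescaling multiplies risks by a constant, so we ignore it below.

**Step 3: a testing argument.** By the Varshamov–Gilbert bound, there is a set $\mathcal W$ of at least $e^{D/8}$ unit vectors in $\mathbb R^D$ at mutual distance at least $1$. Fix a new window and Gaussian models indexed by $\mathcal W$, with best predictors $f^w$. Suppose that, for all $w\ne w'$:

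- the laws of the new fragment have total variation distance at most $1/2$;
- $\mathbb E_w(f^w-f^{w'})^2\ge\Delta^2$;
- the laws of the training sample have Kullback–Leibler divergence at most $D/32$.

Then the risk of any predictor at this window, averaged over $\mathcal W$, is at least $c\Delta^2$.

To see this, note that $f^w-f^{w'}$ is centered Gaussian. It exceeds $\Delta/4$ in absolute value with $\mathbb P_w$-probability at least $0.8$. This event has mass at least $0.3$ under the minimum of the two fragment laws. Thus the squared errors of any fixed function under $w$ and $w'$ sum to at least $c\Delta^2$. Choose the $w$ for which the trained predictor has the smallest squared error. By Fano's inequality, this choice is wrong with average probability at least $1/2$ when $D$ is large. The claim follows.

**Step 4: the term $N^{-s/(1+s)}$.** Write $D$ independent standard normal variables $\zeta_j$ in $[z/2,z]$. Let

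$$V=t\,w^\top\zeta+\sqrt{1-t^2}\,V',\qquad w\in\mathcal W,$$

with $V'$ an independent standard normal variable. Then $\beta_j=tw_j/(1+u_j)$, and Lemma S.2 applies.

No window meets both $I_1$ and $I_3$, so the law of a fragment without its response does not depend on $w$. An observation with a response has divergence at most that of $(V,\zeta)$, which is at most $3t^2$. The divergence of the training sample is therefore at most $3ND^{-s}$. This is at most $D/32$ for $D=\lceil CN^{1/(1+s)}\rceil$.

Windows with $A\le z/2$ have a fixed positive probability and satisfy Step 3 with $\Delta=t/2$. The risk is at least $ct^2\ge cN^{-s/(1+s)}$.

**Step 5: the term $n^{-s/(1+s_*)}$.** Here the signal lies in the difference between two large variables, which few windows see together.

Put $m=\lceil D^{s_*}\rceil$ and $\nu=100m$. Let $V\sim N(0,1)$, $\xi\sim N(0,I_D)$ and $G_1,\dots,G_m\sim N(0,\nu)$ be independent. For $w_1,\dots,w_m\in\mathcal W/10$, let $\zeta$ consist of the coordinates of $\xi$ and the variables

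$$G_l^-=G_l+tV+w_l^\top\xi,\qquad G_l^+=G_l,\qquad 1\le l\le m .$$

Write $\xi$ in $[z/2,z]$. With $b=z/(6m)$ and $x_l=3b(l-1)$, write $G_l^-$ on $[x_l+2b,x_l+3b]$ and $G_l^+$ on $[\omega+x_l,\omega+x_l+b]$.

A window sees part of both members of pair $l$ only if $x_l<A<x_l+3b$, which happens for at most one $l$. Call it *of type $l$* if $x_l+b\le A\le x_l+2b$. It then sees the whole of that pair and of $\xi$. The probability of having some type is $z/(6(1-\omega))$.

*Membership in the class.* We have $\|\Xi\|\le Cm$, and $\lambda_{2m+1}(\Xi)\le1$ by interlacing. Since $m^{a+1}\le CD^a$, the eigenvalue condition of Lemma S.2 holds.

Let $u$ be any vector bounded by that of a window meeting $I_1$. Write $u_l^\pm,\beta_l^\pm$ for the entries of pair $l$, and $u^\xi,\beta^\xi$ for those of $\xi$. Put

$$y_l=\beta_l^--\beta_l^+,\qquad\pi_l=\frac{u_l^-(1+\nu u_l^+)}{1+\nu u_l^-+\nu u_l^+}.$$

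The first identity in (S.13) gives $\beta_l^+=-\nu(u_l^-\beta_l^-+u_l^+\beta_l^+)$. Hence $|\beta_l^\pm|\le|y_l|$ and $u_l^-\beta_l^-=\pi_ly_l$. The same identity and $\Psi=\operatorname{Cov}(V,f_u)$ give

$$y_l=t(1-\Psi)+w_l^\top\beta^\xi,\qquad(1+u_j^\xi)\beta_j^\xi=-\sum_l\pi_ly_lw_{lj},\qquad\Psi=t\sum_l\pi_ly_l. \tag{S.14}$$

Always $\pi_l\le1$, and $\pi_l\le1/\nu$ unless both $u_l^-$ and $u_l^+$ are positive. So $\sum_l\pi_l\le1.01$. Since $0\le\Psi\le1$ and $t\le1/10$, (S.14) gives successively

$$\max_l|y_l|\le1.011\,t,\qquad|\beta^\xi|\le0.103\,t,\qquad\Psi\le1.03\,t^2,\qquad y_l\ge0.979\,t .$$

Lemma S.2 therefore applies.

*Separation.* At a window of type $l$, we have $1/2\le\pi_l\le0.503$, and the other $\pi_{l'}$ sum to at most $0.01$. By (S.14),

$$|\beta^\xi+tw_l/4|\le0.0011\,t .$$

Changing $w_l$ to another element of $\mathcal W/10$ thus changes $\beta^\xi$ by at least $t/50$. The Brownian terms attached to $\xi$ are independent of all other variables. Hence the two best predictors differ by at least $\Delta=t/50$ in $L^2$.

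*Divergence.* Change $w_l$ to $w_l'$, keeping the other vectors fixed. Windows that miss $I_1$ carry no information on this change. For the others, reveal $V$, $\xi$, the response and all pieces other than pair $l$. Their joint law is unchanged.

Given these, the endpoints of the two observed paths of pair $l$ have covariance $\operatorname{diag}(\mathbf u)+\nu\mathbf u\mathbf u^\top$, where $\mathbf u=(u_l^-,u_l^+)^\top$. Their mean changes by $(u_l^-(w_l-w_l')^\top\xi,\,0)$. The Gaussian divergence, averaged over $\xi$, is

$$\tfrac12\pi_l|w_l-w_l'|^2\le\pi_l/50.$$

Pinsker's inequality gives the total variation condition of Step 3. For a random training window,

$$\mathbb E\pi_l\le\frac{3b}{1-\omega}+\frac1\nu\le\frac Cm .$$

The divergence of the training sample is thus at most $Cn/m$, even if every response is recorded. This is at most $D/32$ for $D=\lceil Cn^{1/(1+s_*)}\rceil$.

Give the $w_l$ independent uniform priors. At each window of type $l$, condition on the other vectors and apply Step 3. Integrating over the windows gives a Bayes risk of at least $ct^2\ge cn^{-s/(1+s_*)}$. Together with Step 4, this proves (i).

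If curves with a missing response are discarded, the last divergence is at most $CN/m$. The same argument and Step 4 prove (ii).

For (iii), the bound $3t^2$ in Step 4 also holds for a complete observation. This gives the lower bound with $N=n$. For the upper bound, construct the scores from complete curves, so that every window is regular. Given the new pattern $P$, apply (3.1) with $U=(1,Z_P)$ for the new curve and for every training curve. The proof of Theorem 3.1, with (S.3) in place of Theorem 2.3, gives $\mathcal R\le C(D^{-s}+D/n)$. Take $D=n^{1/(1+s)}$. ∎

### Proof of Corollaries 3.3 and 3.4

The first three rows of Table 1 follow from Theorems 3.1 and 3.2. For the last row, the lower bound is Theorem 3.2(ii). For the upper bound, apply Theorem 3.1 to the retained observations when there are at least $N/2$ of them, and predict zero otherwise. The second case has probability at most $e^{-N/8}$.

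For Corollary 3.4, take $s=a-1$ in Theorem 3.1. The condition $a-1\ge a/(a+1)$ is equivalent to $a\ge(1+\sqrt5)/2$. ∎
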